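\documentclass[lettersize,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Pro}{\mathrm{P}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ts}{T_{\mathrm{stop}}}
\newcommand{\hTs}{\hat T_{\mathrm{stop}}}

\begin{document}

\title{A Short Proof of Asymptotic Optimality \\ in Active Sequential Signal Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signals are to be found among independent data streams, which are observed one at a time, with both familywise error probabilities controlled. Xing and Fellouris showed that a two-phase policy minimizes, to first order and for all $k$ at once, the expected time until it has declared $k$ signals or has stopped. We give a short, self-contained proof of their theorem under the same assumptions. The lower bounds follow from the weak law of large numbers and a change of measure at a fixed sample size. The upper bound is the expectation of one pathwise inequality, in which an unfavorable event and the extra sampling charged to it depend on disjoint sets of streams. Only first moments are needed, and the remainder term improves. We also show that the condition on the relative rates of the two error levels can be dropped if the second phase follows the leader.
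\end{abstract}

\section{Introduction}
Suppose that a single sensor must find out which of $K$ channels carry a signal, and that it can listen to one channel at a time. Each signal can be acted upon as soon as it is reported. The times of the first report, the second report, and so on, then matter as well as the length of the whole search.

For one channel, the classical solution is Wald's Sequential Probability Ratio Test (SPRT) \cite{Wald}. The adaptive choice of what to observe goes back to Chernoff \cite{Chernoff}. For several streams, the total sample size is minimized asymptotically in \cite{TF}. The time of the last signal declaration is treated in \cite[Section IV.B]{CZ} by following the leader, that is, by sampling the stream with the largest log-likelihood ratio (LLR).

Xing and Fellouris \cite{XF} treat all declaration times together. Their policy runs an SPRT with thresholds $-b$ and $a$ in every stream. It first visits the streams in order of difficulty, leaving each one when its LLR reaches $a$ or falls to $-b'$, where $b'\leq b$. It then completes the unfinished tests in any order. Their main theorem \cite[Corollaries IV.1 and V.2]{XF} says that, as the error levels $\alpha,\beta$ vanish, this policy is first-order optimal for every $k$ and every set of signals, provided that $b'\to\infty$, $b'=o(a)$ and $|\log\beta|=O(|\log\alpha|)$. The formulation, the policy and the theorem are theirs. Our contribution is a simpler proof, which differs from theirs in both halves.

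The difficulty in the upper bound is the event that the first phase goes wrong. In \cite{XF} this event involves all streams, and the entire termination time is charged to it. The two are dependent, and they are separated by H\"older's inequality. That calls for a higher moment of the termination time, which is obtained from last-exit times of the LLRs, whose moments in turn come from a large-deviation bound. We observe that the only failure that matters is the abandonment of one of the $k$ easiest signals. The full cost of these $k$ streams is already in the leading term, so only the \emph{other} streams need to be charged to the failure. They are independent of it. The expectation therefore factorizes, and none of the above steps is needed.

The lower bounds in \cite{XF} use optional stopping for the adaptively sampled LLRs, an information inequality, and a constrained minimization over the probabilities of early declaration. A separate argument covers the case where $k$ exceeds the number of signals. We show instead that, with probability tending to one, no stream receives a correct verdict early. All the lower bounds then follow by adding up sample sizes. This route bypasses the finite-sample bound \cite[Theorem III.1]{XF}, which we do not reprove.

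The tools that we use are classical. Combining a change of measure with the law of large numbers is the method of Lai and Robbins \cite{LR}; see also \cite[Proposition 18]{DK}. The indexing of the observations is the reward-stack model for bandits \cite[Chapter 4]{LS}, and a distributional form of it appears in \cite[Section IV]{XF}. Apart from \cite{XF}, the closest work is that of Kano et al.\ on good-arm identification. For Bernoulli arms they obtain a lower bound with the same form of leading term \cite[Theorem 1]{Kano}. Their upper bound for a different algorithm \cite[Theorem 3]{Kano} also has separate terms for the easiest arms, for exploration and for rare failures.

Section \ref{sec: formulation} sets up the problem, and Section \ref{sec: lower} proves the lower bounds. Section \ref{sec: SPRT} deals with arbitrary sampling rules. Section \ref{sec: quick} completes the proof of the main theorem, stated as Corollary \ref{cor: main}, and then gives the extension. Section \ref{sec: conclusion} concludes. The only supporting lemma is proved in the Appendix.

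\section{Problem formulation} \label{sec: formulation}
For $i\in[K]:=\{1,\ldots,K\}$, stream $i$ is an i.i.d.\ sequence $X_i(1),X_i(2),\ldots$, and different streams are independent. With respect to a $\sigma$-finite measure $\nu_i$, the density of $X_i(1)$ is $g_i$ if the stream is a \emph{signal} and $f_i$ if it is a \emph{noise}. We write $\Pro_B$ and $\Exp_B$ when the set of signals is $B\subseteq[K]$. As in \cite{XF}, the only assumption is that
\begin{equation} \label{KL}
I_i:=\int g_i\log\frac{g_i}{f_i}\,d\nu_i\in(0,\infty),\qquad
J_i:=\int f_i\log\frac{f_i}{g_i}\,d\nu_i\in(0,\infty).
\end{equation}
The streams are labeled so that $I_1\geq\cdots\geq I_K$. The LLR of stream $i$ after $n\geq0$ of its observations is
\begin{equation*}
\lambda_i(n):=\sum_{s=1}^n\log\frac{g_i(X_i(s))}{f_i(X_i(s))}.
\end{equation*}
We write $x\lesssim y$, or $y\gtrsim x$, for $\limsup x/y\leq1$, and $x\sim y$ for $x/y\to1$.

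\subsection{Policies and performance criteria}
At each time $t=1,2,\ldots$ a \emph{policy} selects a stream and takes one observation from it. It may then declare that stream to be a signal, and it may terminate. These choices are measurable functions of the observations taken so far and of a random seed, which is independent of the data and has the same law under every $\Pro_B$. Declarations are never withdrawn, and none is made after the termination time $\Ts$. Let $D(t)$ be the set of streams declared by time $t$. The class $\Delta(\alpha,\beta)$ consists of the policies such that, for all $B\subseteq[K]$,
\begin{equation} \label{errors}
\Pro_B(\Ts<\infty)=1,\qquad
\Pro_B(D(\Ts)\not\subseteq B)\leq\alpha,\qquad
\Pro_B(B\not\subseteq D(\Ts))\leq\beta.
\end{equation}
With $T_k:=\inf\{t:|D(t)|\geq k\}$ and $\inf\emptyset:=\infty$, the quantities of interest are
\begin{equation*}
\cJ_{B,k}(\alpha,\beta):=\inf_{\Delta(\alpha,\beta)}\Exp_B[T_k\wedge\Ts],\qquad 1\leq k\leq K+1.
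\end{equation*}
Since $T_{K+1}=\infty$, the case $k=K+1$ is that of the total sample size.

We let the $n$th observation taken from stream $i$ be $X_i(n)$, whenever it is taken. In \cite{XF} observations are indexed by calendar time instead. Under both conventions the next observation, given the seed and the past, has the density of the selected stream. Hence the history of a policy has the same law under both, and so do all the quantities above.

\subsection{Single-stream estimates}
Fix $B\subseteq[K]$. To handle signals and noises together, set
\begin{equation*}
(Z_i,\mu_i,\gamma_i):=
\begin{cases}
(\lambda_i,\,I_i,\,\alpha), & i\in B,\\
(-\lambda_i,\,J_i,\,\beta), & i\notin B,
\end{cases}
\qquad\qquad
\ell_i:=\frac{|\log\gamma_i|}{\mu_i}.
\end{equation*}
Under $\Pro_B$, the $Z_i$ are independent random walks with drifts $\mu_i>0$. For $c\geq0$ let
\begin{equation*}
\sigma_i(c):=\inf\{n\geq1:Z_i(n)\geq c\},\qquad m_i(c):=\Exp_B[\sigma_i(c)].
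\end{equation*}
Let $\cG_i(n)$ be the $\sigma$-algebra generated by $X_i(1),\ldots,X_i(n)$, the whole of every other stream, and the seed. The symmetric difference $B\triangle\{i\}$ is the set of signals obtained by reversing the status of stream $i$.

\begin{lemma} \label{lem}
For every $i\in[K]$ the following hold.
\begin{enumerate}
\item[(i)] $\Pro_B(A\cap\{Z_i(n)\leq x\})\leq e^x\,\Pro_{B\triangle\{i\}}(A)$ for all $n\geq0$, $A\in\cG_i(n)$ and $x\in\mathbb{R}$.
\item[(ii)] $\Pro_B(Z_i(n)\leq-c\text{ for some }n\geq1)\leq e^{-c}$ for all $c\geq0$.
\item[(iii)] $m_i(c)\lesssim c/\mu_i$ as $c\to\infty$, and $m_i(c)\leq L(1+c)$ for all $c\geq0$, where $L<\infty$ depends only on the densities.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

Part (ii) is the inequality of Ville and Wald \cite{Ville,Wald}. Part (iii) is the upper half of the elementary renewal theorem \cite{Gut}.

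\section{Lower bounds for arbitrary policies} \label{sec: lower}
For $k\leq|B|$, let $B_k$ consist of the $k$ smallest elements of $B$, which are the $k$ easiest signals. For $k>|B|$, let $B_k:=[K]$.

\begin{theorem} \label{thm: lower}
For every $B\subseteq[K]$ and $1\leq k\leq K+1$, as $\alpha,\beta\to0$,
\begin{equation} \label{lower}
\cJ_{B,k}(\alpha,\beta)\gtrsim\sum_{i\in B_k}\ell_i=
\begin{cases}
\displaystyle\sum_{i\in B_k}\frac{|\log\alpha|}{I_i}, & k\leq|B|,\\[3ex]
\displaystyle\sum_{i\in B}\frac{|\log\alpha|}{I_i}+\sum_{i\notin B}\frac{|\log\beta|}{J_i}, & k>|B|.
\end{cases}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $\epsilon\in(0,1)$ and a policy in $\Delta(\alpha,\beta)$, and put $n_i:=\lfloor(1-\epsilon)\ell_i\rfloor$. Let $A_i$ be the event that, having taken at most $n_i$ observations from stream $i$, the policy declares it (if $i\in B$) or terminates without having declared it (if $i\notin B$).

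We have $A_i\in\cG_i(n_i)$, since $A_i$ is determined by running the policy for as long as it does not ask for $X_i(n_i+1)$. Under $\Pro_{B\triangle\{i\}}$ the event $A_i$ entails an error, so its probability is at most $\gamma_i$ by \eqref{errors}. Lemma \ref{lem}(i) with $x=(1+\epsilon)\mu_in_i\leq(1-\epsilon^2)|\log\gamma_i|$ gives
\begin{equation*}
\Pro_B(A_i)\leq\gamma_i^{\epsilon^2}+\Pro_B\big(Z_i(n_i)>(1+\epsilon)\mu_in_i\big).
\end{equation*}
The right side does not depend on the policy, and it tends to $0$ by the weak law of large numbers. Also, $\Pro_B(D(\Ts)\neq B)\leq\alpha+\beta$. Thus, with probability tending to one uniformly over $\Delta(\alpha,\beta)$, we have $D(\Ts)=B$ and no $A_i$ occurs.

On this event, every stream $i$ has been sampled more than $(1-\epsilon)\ell_i$ times when it receives its verdict. By time $T_k\wedge\Ts$, verdicts have been given on $k$ members of $B$ if $k\leq|B|$, and on all streams if $k>|B|$. As $\ell_i$ is non-decreasing in $i\in B$, in both cases
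\begin{equation*}
T_k\wedge\Ts\geq(1-\epsilon)\sum_{i\in B_k}\ell_i.
\end{equation*}
Take expectations and the infimum over policies, and let $\alpha,\beta\to0$ and then $\epsilon\to0$.
\end{IEEEproof}

\section{Error control and sample size of an active SPRT} \label{sec: SPRT}
Given $a,b>0$, call a stream \emph{undecided} while its current LLR lies in $(-b,a)$. An \emph{active SPRT} \cite{XF} is any policy that samples only undecided streams, declares a stream when its LLR becomes at least $a$, and terminates when no stream is undecided. We mark its times and decisions with a hat. Set $c_i:=a$ for $i\in B$ and $c_i:=b$ for $i\notin B$.

\begin{theorem} \label{thm: SPRT}
For every active SPRT and every $B\subseteq[K]$,
\begin{equation} \label{total}
\hTs\leq\sum_{i\in[K]}\sigma_i(c_i).
\end{equation}
The policy belongs to $\Delta(\alpha,\beta)$ if $a\geq\log(K/\alpha)$ and $b\geq\log(K/\beta)$.
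\end{theorem}
\begin{IEEEproof}
Stream $i$ is not sampled again once $Z_i\geq c_i$. This gives \eqref{total}, whose right side has finite mean by Lemma \ref{lem}(iii). A noise $i$ is declared only if $Z_i$ falls to $-a$ or below, and a signal $i$ is missed only if $Z_i$ falls to $-b$ or below. By Lemma \ref{lem}(ii), the two error probabilities are at most $Ke^{-a}$ and $Ke^{-b}$.
\end{IEEEproof}

In the asymptotic statements we allow, as in \cite{XF}, any thresholds such that
\begin{equation} \label{thresholds}
\text{the policy is in }\Delta(\alpha,\beta),\qquad a\sim|\log\alpha|,\qquad b\sim|\log\beta|.
\end{equation}
One such choice is $a=\log(K/\alpha)$ and $b=\log(K/\beta)$.

\begin{corollary} \label{cor: SPRT}
For every active SPRT satisfying \eqref{thresholds}, every $B\subseteq[K]$ and $|B|<k\leq K+1$, as $\alpha,\beta\to0$,
\begin{equation} \label{optimal}
\Exp_B[\hat T_k\wedge\hTs]\sim\cJ_{B,k}(\alpha,\beta)\sim\sum_{i\in B_k}\ell_i.
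\end{equation}
\end{corollary}
\begin{IEEEproof}
By \eqref{total} and Lemma \ref{lem}(iii), $\Exp_B[\hTs]\leq\sum_{i\in[K]}m_i(c_i)\lesssim\sum_{i\in[K]}\ell_i$, which matches \eqref{lower}.
\end{IEEEproof}

\section{Early declaration of signals} \label{sec: quick}
It remains to establish \eqref{optimal} for $k\leq|B|$, where the order of sampling matters.

\subsection{The two-phase policy}
The \emph{two-phase policy} of \cite{XF} is an active SPRT with a further parameter $b'\in[0,b]$. In Phase I it visits the streams $i=1,\ldots,K$ in turn, and samples stream $i$ up to the first $n\geq1$ with $\lambda_i(n)\notin(-b',a)$. In Phase II it samples the undecided streams according to an arbitrary rule.

\begin{theorem} \label{thm: upper}
For the two-phase policy with any $a,b>0$, any $b'\in[0,b]$ and any rule in Phase II, and for every $B\subseteq[K]$ and $1\leq k\leq|B|$,
\begin{equation} \label{upper}
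\Exp_B[\hat T_k\wedge\hTs]\leq\sum_{i\in B_k}m_i(a)+\sum_{i\notin B}m_i(b')+ke^{-b'}\sum_{i\notin B_k}m_i(c_i).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $F$ be the event that $Z_i(n)\leq-b'$ for some $i\in B_k$ and $n\geq1$. We claim that
\begin{equation} \label{pathwise}
\hat T_k\wedge\hTs\leq\sum_{i\in B_k}\sigma_i(a)+\sum_{i\notin B}\sigma_i(b')+1_F\sum_{i\notin B_k}\sigma_i(c_i).
\end{equation}
On $F$ this follows from \eqref{total}. Off $F$, Phase I declares each $i\in B_k$ after $\sigma_i(a)$ observations, so at least $k$ declarations have been made when it leaves stream $\max B_k$. Any other stream $i$ visited by then is a noise and has been sampled at most $\sigma_i(b')$ times. This proves \eqref{pathwise}.

The event $F$ depends only on the streams in $B_k$, so it is independent of the last sum in \eqref{pathwise}. Moreover, $\Pro_B(F)\leq ke^{-b'}$ by Lemma \ref{lem}(ii). Taking expectations gives \eqref{upper}.
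\end{IEEEproof}

The main theorem of \cite{XF} now follows.

\begin{corollary} \label{cor: main}
Consider the two-phase policy with any rule in Phase II. Let $\alpha,\beta\to0$ with $|\log\beta|=O(|\log\alpha|)$, and suppose that \eqref{thresholds} holds, $b'\to\infty$ and $b'=o(a)$. Then, for every $B\subseteq[K]$ and $1\leq k\leq K+1$,
\begin{equation*}
\Exp_B[\hat T_k\wedge\hTs]\sim\cJ_{B,k}(\alpha,\beta)\sim\sum_{i\in B_k}\ell_i.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Corollary \ref{cor: SPRT} covers $k>|B|$. For $k\leq|B|$, apply Lemma \ref{lem}(iii) to \eqref{upper}. The first term is $\lesssim\sum_{i\in B_k}a/I_i\sim\sum_{i\in B_k}\ell_i$. The second is $O(1+b')=o(a)$. The third is $O((a+b)e^{-b'})=o(a)$, because $b=O(a)$ and $b'\to\infty$. The resulting bound matches \eqref{lower}.
\end{IEEEproof}

\begin{remark}
Inequality \eqref{upper} also implies the finite-sample bound in \cite[Theorem V.2]{XF}. That bound is expressed through the variables $\cV_i:=1+\sup\{n\geq0:Z_i(n)\leq(1-\epsilon)\mu_in\}$, where $\epsilon\in(0,1)$. At $n=\lfloor c/((1-\epsilon)\mu_i)\rfloor+\cV_i$ we have $Z_i(n)>(1-\epsilon)\mu_in>c$, so $m_i(c)\leq c/((1-\epsilon)\mu_i)+\Exp_B[\cV_i]$. Using this in the first two sums of \eqref{upper} gives
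\begin{equation*}
\Exp_B[\hat T_k\wedge\hTs]\leq\frac{1}{1-\epsilon}\left(\sum_{i\in B_k}\frac{a}{I_i}+\sum_{i\notin B}\frac{b'}{J_i}\right)+\sum_{i\in[K]}\Exp_B[\cV_i]+kKL(1+a\vee b)\,e^{-b'}.
\end{equation*}
This is the bound of \cite{XF}, with $e^{-b'}$ in place of the larger factor $e^{-(a\wedge b')/2}$.
\end{remark}

\subsection{Following the leader in Phase II}
This subsection is an extension and plays no part in the proof above. The condition $|\log\beta|=O(|\log\alpha|)$ was used only to ensure that $be^{-b'}=o(a)$. It can be dropped if Phase II always samples an undecided stream with the largest LLR, which is one of the rules suggested in \cite{XF}.

\begin{theorem} \label{thm: leader}
Consider the two-phase policy that follows the leader in Phase II. Let $\alpha,\beta\to0$ at arbitrary rates, and suppose that \eqref{thresholds} holds, $b'\to\infty$ and $b'=o(a)$, for example with $b'=\log(1+a\wedge b)$. Then \eqref{optimal} holds for every $B\subseteq[K]$ and $1\leq k\leq K+1$.
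\end{theorem}
\begin{IEEEproof}
By Corollary \ref{cor: SPRT} we may assume that $k\leq|B|$. Let $W:=-\min_{i\in B_k}\inf_{n\geq0}Z_i(n)\geq0$. Lemma \ref{lem}(ii) gives $\Pro_B(W>x)\leq ke^{-x}$ for $x\geq0$, so $\Exp_B[W]\leq k$.

Suppose that at some time $t\leq\hat T_k\wedge\hTs$ the policy selects a noise whose current LLR is at most $-(b'+W+1)$. Then $t$ belongs to Phase II. The selected stream is undecided, so $W<b$, and no LLR in $B_k$ ever falls to $-b$. Fewer than $k$ declarations precede time $t$, so some member of $B_k$ is still undecided. Its LLR is at least $-W$, which contradicts the choice of the leader. Hence each noise $i$ is sampled at most $\sigma_i(b'+W+1)$ times up to $\hat T_k\wedge\hTs$.

A signal $i$ is sampled at most $\sigma_i(a)$ times. By the proof of Theorem \ref{thm: upper}, a signal outside $B_k$ is sampled by time $\hat T_k$ only if $F$ occurs. Therefore
\begin{equation*}
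\hat T_k\wedge\hTs\leq\sum_{i\in B_k}\sigma_i(a)+\sum_{i\notin B}\sigma_i(b'+W+1)+1_F\sum_{i\in B\setminus B_k}\sigma_i(a).
\end{equation*}
Both $W$ and $F$ are independent of the streams outside $B_k$. By Lemma \ref{lem}(iii), the last two terms have expectations at most $KL(b'+k+2)$ and $kKL(1+a)e^{-b'}$, and both are $o(a)$. The expectation of the first term is $\lesssim\sum_{i\in B_k}\ell_i$, which matches \eqref{lower}.
\end{IEEEproof}

\section{Conclusion} \label{sec: conclusion}
The optimality of the two-phase policy rests on two facts. A reliable policy is unlikely to settle any stream early, and the abandonment of an easy signal is independent of the cost of testing the remaining streams. The second fact relies on independence across streams. For dependent streams, a moment argument such as the one in \cite{XF} may be the more adaptable tool.

\appendices
\section{Proof of the supporting lemma}
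\begin{IEEEproof}[Proof of Lemma \ref{lem}]
(i) By \eqref{KL}, the laws with densities $f_i$ and $g_i$ are mutually absolutely continuous. On $\cG_i(n)$, the measures $\Pro_B$ and $\Pro_{B\triangle\{i\}}$ are product measures that differ only in the laws of $X_i(1),\ldots,X_i(n)$. Hence
\begin{equation*}
\Pro_{B\triangle\{i\}}(A)=\Exp_B\big[e^{-Z_i(n)}1_A\big]\geq e^{-x}\,\Pro_B(A\cap\{Z_i(n)\leq x\}).
\end{equation*}

(ii) Apply (i) with $x=-c$ to the event that $n$ is the first positive index with $Z_i(n)\leq-c$. These events are disjoint, so summing over $n$ gives the claim.

(iii) We use the standard truncation argument. For $h>0$ and an integer $N\geq1$, let $Y_n:=(Z_i(n)-Z_i(n-1))\wedge h$ and $\tau:=\sigma_i(c)\wedge N$. Then $Y_1+\cdots+Y_\tau\leq Z_i(\tau-1)+h\leq c+h$. Since $\{\tau\geq n\}$ is independent of $Y_n$,
\begin{equation*}
\Exp_B[Y_1]\,\Exp_B[\tau]=\sum_{n=1}^N\Exp_B\big[Y_n1\{\tau\geq n\}\big]\leq c+h.
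\end{equation*}
As $h\to\infty$, we have $\Exp_B[Y_1]\uparrow\mu_i>0$. For all large $h$, letting $N\to\infty$ therefore yields
\begin{equation*}
m_i(c)\leq\frac{c+h}{\Exp_B[Z_i(1)\wedge h]}\qquad\text{for all }c\geq0.
\end{equation*}
The choice $h=\sqrt c$ gives the first assertion, and a fixed large $h$ gives the second.
\end{IEEEproof}

\end{document}
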